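# A Near-Tight Round Lower Bound for Bounded-Depth Averaging Methods for Distributed Cocoercive Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed methods for variational inequalities save communication by compressing messages or by doing more work on the devices. Suppose that $n$ devices hold $\ell$-cocoercive operators with a $\mu$-strongly monotone mean, and let $\kappa=\ell/\mu$. With unbiased compressors of variance $\alpha$, MARINA halves the expected squared residual in one uncompressed round and $O(\kappa(1+\alpha/n))$ compressed rounds. We ask whether exact local solves can improve this guarantee. We consider span methods in which the server sees only averages of messages and local oracle calls are nested to depth at most $m$. The number of calls, their step sizes and the memory are unrestricted. For even $n$ and a worst-case compressor, no such method improves the guarantee by more than a factor $O((\log_2\kappa)^{C^m})$, where $C$ is an absolute constant. Thus every fixed depth requires $\tilde\Omega(\kappa)$ rounds, although unbounded depth solves the same instance in $\tilde O(\sqrt\kappa)$ rounds. Neither affine operators nor gradients can give this separation. Our instance is built by repeated monotone extension.

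## 1. Introduction

Variational inequalities (VIs) give a common language for optimization and equilibrium problems. We study the unconstrained case:

$$\text{find } z^*\in\mathbb R^d \text{ such that } F(z^*)=0.\tag{1}$$

Two special cases behave very differently.

**Example 1.** If $F=\nabla f$ for an $\ell$-smooth, $\mu$-strongly convex $f$, then (1) is a minimization problem. Momentum reduces the dependence on $\kappa=\ell/\mu$ to $\sqrt\kappa$ [1].

**Example 2.** If $F=\mathrm{Id}-S$ for a contraction $S$ with factor $1-\mu$, then (1) is a fixed-point problem, and $F$ is $2$-cocoercive and $\mu$-strongly monotone. The worst-case number of evaluations is now linear in $\kappa$ [2].

In the distributed problem,

$$F(z)=\frac1n\sum_{i=1}^nF_i(z),$$

and only device $i$ has access to $F_i$. Medyakov, Molodtsov and Beznosikov [3] analysed MARINA for cocoercive $F_i$ and obtained a number of rounds linear in $\kappa$.

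Example 2 does not show that this is optimal, because a device can do more than evaluate its operator. It can solve a local problem

$$z_i+\gamma F_i(z_i)=q_i,\qquad \gamma\ge0,\tag{2}$$

and use the solution to set up another one. If all $F_i$ coincide, one solve with a large $\gamma$ nearly finds $z^*$. For different $F_i$ that are each strongly monotone, long chains of dependent local computations give a $\sqrt\kappa$ rate [4]. We prove that, for span methods whose server only averages, chains of bounded length save at most logarithmic factors.

## 2. Literature review

### 2.1. Methods with compression

DIANA [5] and MARINA [6] compress differences of gradients. Their versions for cocoercive VIs appear in [7] and [3], and both have the leading term $\kappa(1+\alpha/n)$.

Huang et al. [8] and He, Huang and Yuan [9] proved lower bounds for compressed minimization. For independent unbiased compressors, [9] gives order $\alpha+(1+\alpha/\sqrt n)\sqrt\kappa$ rounds, up to logarithms. From these papers we take the worst-case treatment of the compressor and the idea of delaying progress by random erasures.

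### 2.2. Methods for solving variational inequalities

For methods that only evaluate operators at common points, a bound linear in $\kappa$ follows from the fixed-point lower bound of Park and Ryu [2]. With local solves, Arjevani and Shamir [10] proved a bound of order $\sqrt\kappa$. The bound of order $L/\mu$ for $L$-Lipschitz saddle problems [11] also gives $\sqrt\kappa$, through $\ell=L^2/\mu$. Recent lower bounds for federated VIs [12, 13] concern stochastic oracles.

The order $\sqrt\kappa$ is attained by ProxSkip-VIP [4], an extension of ProxSkip [14], whose control variates depend on the whole local history. In contrast, DANE [15] and S-DANE [16] build their corrections from operator values at server points.

Ryu [17] and Malitsky and Tam [18] proved that stationary splitting schemes which use each resolvent once per iteration must store many vectors. Their results concern the existence of convergent schemes. Ours concerns rates, and it allows adaptive schemes with unlimited storage.

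Our proof uses Nesterov's chain argument [1], the Minty–Debrunner–Flor extension argument [19, 20], Spingarn's partial inverse [21], and the standard dyadic decomposition of partial sums (see, e.g., [22]).

## 3. Main results

- **Lower bound.** Let $n$ be even and $\kappa\ge5$. There are operators and an unbiased compressor for which every averaging span method of depth $m$ that halves the expected squared residual satisfies
$$\mathbb E\Big[R_{\rm full}+\frac{R_{\rm comp}}{1+\alpha/n}\Big]\ge\frac{\kappa}{(\log_2\kappa)^{C^m}}.$$
Here $R_{\rm full}$ and $R_{\rm comp}$ count uncompressed and compressed rounds (Theorem 1).

- **Near-optimality of MARINA.** For MARINA the left side is at most $1+30\kappa$. At every fixed depth it is therefore optimal in this class, for this task, up to logarithms (Corollary 1).

- **Separation.** With unbounded depth, the same instance needs only $O(\sqrt\kappa\log\kappa)$ uncompressed rounds. No affine or gradient instance gives this separation (Remarks 1 and 2).

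## 4. Setting

**Assumption 1 (cocoercivity).** For all $i,z,z'$,
$$\|F_i(z)-F_i(z')\|^2\le\ell\langle F_i(z)-F_i(z'),z-z'\rangle.$$

**Assumption 2 (strong monotonicity).** For all $z,z'$,
$$\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2.$$

In our instance each $F_i$ is itself $\mu$-strongly monotone.

**Assumption 3 (compression).** The compressor satisfies $\mathbb E\,\mathcal C(y)=y$ and $\mathbb E\|\mathcal C(y)-y\|^2\le\alpha\|y\|^2$. Its randomness is independent across devices and rounds.

To describe the methods, fix a subspace $V\subset\mathbb R^d$ and put $S^0(V)=\{(z,\dots,z):z\in V\}$. Let $S^j(V)\subset(\mathbb R^d)^n$ be the span of $S^{j-1}(V)$ and of all tuples $(z_i)_i$ and $(F_i(z_i))_i$ that solve (2) for some $(q_i)_i\in S^{j-1}(V)$ and some common $\gamma\ge0$. The case $\gamma=0$ is an ordinary evaluation.

**Assumption 4 (averaging span method of depth $m$).** The server holds a subspace $V$, initially $\{0\}$. In each round the method chooses $(y_i)_i\in S^m(V)$. A full round adds $\frac1n\sum_i y_i$ to $V$, and a compressed round adds $\frac1n\sum_i\mathcal C(y_i)$. The output lies in $V$. All choices may be random, and may depend on anything except the compressor's randomness in the current and later rounds.

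MARINA has depth one, as do the extragradient and momentum methods. The operator versions of DANE and S-DANE, with full participation and exact solves, have depth two under any outer acceleration scheme. If memoryless devices run a common linear routine with at most $m$ oracle calls per round, the depth is at most $m$.

We compare with the following guarantee [3, Theorem 1]. Under Assumptions 1–3, one epoch of MARINA started at $0$ returns $\hat z$ with

$$\mathbb E\|F(\hat z)\|^2\le\tfrac12\|F(0)\|^2,\tag{3}$$

using one full round and at most $30\kappa(1+\alpha/n)$ compressed rounds.

## 5. Construction and lower-bound analysis

The instance lives on a product $X\times P$. Half of the devices hold an operator $G$, and the others hold its mirror image, so the $P$-parts cancel in every average. On $X$ the mean operator is a chain of length $T\approx\kappa$. We build $G$ so that no local solve of depth at most $m$ moves far along this chain.

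**Notation.** Fix $m\ge1$ and a power of two $T\ge4$. Put $h=1+\log_2T$ and $H=(m+1)h^2$.

Let $X=\mathbb R^T$ have coordinates $x_0,\dots,x_{T-1}$, with the convention $x_T=0$. Define

$$X_k=\operatorname{span}(e_0,\dots,e_k),\qquad X^\downarrow=\{x:x_0\ge\dots\ge x_{T-1}\ge0\},\qquad \lambda_j(x)=x_{j-1}-x_j\quad(1\le j\le T).$$

For $\omega=(\omega_1,\dots,\omega_T)$ write $\omega(I)=\sum_{j\in I}\omega_j$, $\omega(>k)=\sum_{j>k}\omega_j$ and $\hat\omega=\sum_{j=1}^{T-1}\omega_je_j\in X$.

Let $\mathcal I$ be the family of dyadic subintervals of $\{1,\dots,T\}$, which has $h$ levels. Let $\mathcal I_k$ consist of those contained in $\{k+1,\dots,T\}$. The maximal members of $\mathcal I_k$ form a partition $\mathcal J_k$ of this set into at most $h$ intervals. Put $B\omega=(\omega(I))_{I\in\mathcal I}$ and $\|x\|_B=\|B\lambda(x)\|$. Then

$$|\omega(>k)|\le\sqrt h\,\|B\omega\|,\qquad \|B\omega\|\le\sqrt h\,\|\omega\|_1,\qquad |\langle\hat\omega,x\rangle|\le\|B\omega\|\,\|x\|_B.\tag{4}$$

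The last inequality holds because $\langle\hat\omega,x\rangle=\sum_{j<i}\omega_j\lambda_i$ is the sum of $\omega(I^-)\lambda(I^+)$ over all pairs of left and right siblings. The first gives $|x_k|\le\sqrt h\|x\|_B$.

Let $U$ be the upper triangular matrix with $\langle Ux,x\rangle=\|x\|_B^2+2hx_0^2$, so that $UX_k\subset X_k$. For $x=e_0+\dots+e_k$ we get $\langle Ux,\mathbf 1\rangle=\langle Ux,x\rangle=3h$. By linearity,

$$\langle Ux,\mathbf 1\rangle=3hx_0\quad\text{for all }x\in X.\tag{5}$$

**Systems of states.** For $K\ge h+m$, a *$K$-system with $M\le m+1$ channels* consists of:

- a Euclidean space $P$;
- a linear map $\Phi:P\to(\mathbb R^M)^{\mathcal I}$ with a right inverse $\Phi^+$, both of norm at most $K$;
- a nonempty set $\mathcal G$ of *states* $b=(x,\xi,\omega,p,\tau)$, where $x\in X^\downarrow$, $\xi,p\in P$, $\omega\in\mathbb R_+^T$ and $\tau\in\mathbb R_+^{\mathcal I}$.

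We call $u=\Phi\xi$ and $v=\Phi p$ the *signals* of a state. Put

$$\|b\|^2=\|x\|_B^2+\|\xi\|^2+\|B\omega\|^2+\|p\|^2+\|\tau\|^2,\qquad Q(b)=\langle Ux-\hat\omega,x\rangle+\langle p,\xi\rangle.$$

With $|u|$ taken coordinatewise, also put

$$\Sigma(u,\tilde u)=\|u-\tilde u\|^2-\big\||u|-|\tilde u|\big\|^2=4\sum_l\max(-u_l\tilde u_l,0).$$

We use four properties, each stated for all states of $\mathcal G$, all $1\le k\le T$, all $I\in\mathcal I$ and all $g\in[0,1]$.

- **(A)** $Q(b-\tilde b)\ge K^{-1}\|b-\tilde b\|^2+H\,\Sigma(u,\tilde u)$.
- **(B)** $\omega(>k)\le\sum_{I\in\mathcal J_k}\|u_I\|_1$.
- **(C)** $\omega(>k)+\|\tau|_{\mathcal I_k}\|\le Kx_k$.
- **(D)** $\|(u_I,v_I)\|\le K\big(\|u_I+gv_I\|+(g-1/K)_+\tau_I\big)$.

They remain true when $K$ increases. Below, $K^{O(1)}$ always has an absolute exponent. It absorbs constants and fixed powers of $h$ and $m$.

A state will describe a point $(x,p)\mapsto(f,\xi)$ of a monotone operator, with $\omega$ the force that drives the chain forward. A local solve prescribes $\xi+gp$, where $g$ is small for a long step. By (D), a long step whose input has no signal beyond $k$ creates none there. By (B), it then creates no force beyond $k$. Property (C) keeps short steps slow.

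**The initial system.** Take $P_0=\mathbb R^{\mathcal I}$ and $\Phi=8h\,\mathrm{Id}$. Let $\mathcal G_0$ contain, for each $x\in X^\downarrow$, the state

$$\omega=4h\lambda(x),\qquad \xi=-p=\tfrac12B\lambda(x),\qquad\tau=B\omega.$$

Then $u=-v=\tau=B\omega\ge0$, so $\Sigma=0$. Since $2\langle\hat\lambda,x\rangle=x_0^2-\|\lambda\|^2$, differences of states satisfy $Q(\Delta b)\ge\frac34\|\Delta x\|_B^2$. They also satisfy $\|\Delta b\|^2\le33h^2\|\Delta x\|_B^2$.

Property (B) is an equality. The left side of (C) is at most $4h(1+\sqrt h)x_k$. For (D), use $1-g+(g-1/K)_+\ge\frac12$. Thus (A)–(D) hold with $K_0=50h^2+m$.

**Lemma 1.** *Let a $K$-system satisfy (A)–(C). Then $\mathcal G$ is contained in a set $\hat{\mathcal G}$ that satisfies (A)–(C) with constant $K^{O(1)}$ and has exactly one state for each $(x,\xi)\in X^\downarrow\times P$. This state is a $K^{O(1)}$-Lipschitz function of $(x,\xi)$.*

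*Proof.* Let $K'=K^{O(1)}$ be large enough. Attach to each state the vector $\psi=|u|$. Property (A) with constant $K'$ says that the quadratic form

$$\tilde Q(b,\psi)=Q(b)-\|b\|^2/K'-H\|\Phi\xi\|^2+H\|\psi\|^2$$

is nonnegative on differences. Together with (4), it implies

$$\|\Delta b\|\le K'(2h^2+2)\,(\|\Delta x\|_B+\|\Delta\xi\|).\tag{6}$$

For $k=1,\dots,T$ in turn, go through a countable dense subset of $\{x\in X^\downarrow:x_k=0\}\times P$. For each pair $(x,\xi)$ we add a state that preserves (A) with constant $K'$. We choose $(\omega,p,\tau)$ in the closed convex set $Y$ defined by nonnegativity of $\omega$ and $\tau$, by (B), and by

$$\omega(>k)=0,\qquad \tau|_{\mathcal I_k}=0.\tag{7}$$

Each existing state $b^i$ imposes a constraint $\phi_i:=\tilde Q(b-b^i,\psi-\psi^i)\ge0$. The function $\phi_i$ is concave in $(\omega,p,\tau)$ and has compact superlevel sets. By compactness and the minimax theorem, it suffices to make $\sum_i\pi_i\phi_i\ge0$ at some point of $Y$, for each finitely supported probability vector $\pi$.

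Let bars denote $\pi$-averages. Then

$$\sum_i\pi_i\phi_i=\tilde Q(b-\bar b,\psi-\bar\psi)+\frac12\sum_{i,j}\pi_i\pi_j\tilde Q(b^i-b^j,\psi^i-\psi^j),$$

and the double sum is nonnegative. Put $\delta=\|\psi-\bar\psi\|$ and make the following choices.

1. Obtain $\omega^1$ from $\bar\omega$ by moving all mass beyond $k$ to position $k$.
2. Obtain $\omega$ by deleting the rightmost $\sqrt{hM}\,\delta$ units of mass of $\omega^1$, or all of it if there is less.
3. Obtain $\tau$ from $\bar\tau$ by zeroing the entries in $\mathcal I_k$.
4. Set $p=\bar p+(HK^2+1)(\xi-\bar\xi)$.

This point lies in $Y$, because averaging (B) gives, for every $j$,

$$\omega^1(>j)\le\bar\omega(>j)\le\sum_{I\in\mathcal J_j}\|u_I\|_1+\sqrt{hM}\,\delta.$$

Since $x_k=0$ and $\bar x$ is nonincreasing, move 1 contributes $\sum_{j>k}\bar\omega_j(\bar x_k-\bar x_j)\ge0$ to $Q(b-\bar b)$. By (4), move 2 contributes at least $-\sqrt H\delta\|x-\bar x\|_B$. Hence

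$$\tilde Q(b-\bar b,\psi-\bar\psi)\ge\tfrac12\|x-\bar x\|_B^2+\tfrac12H\delta^2+\|\xi-\bar\xi\|^2-\|b-\bar b\|^2/K'.$$

The states of $\mathcal G$ satisfy (C), and all states added so far satisfy (7). Therefore

$$\bar\omega(>k)+\|\bar\tau|_{\mathcal I_k}\|\le K\bar x_k\le K\sqrt h\,\|x-\bar x\|_B.$$

It follows that $\|b-\bar b\|\le K^{O(1)}(\|x-\bar x\|_B+\delta+\|\xi-\bar\xi\|)$, with a constant independent of $K'$. So $\tilde Q(b-\bar b,\psi-\bar\psi)\ge0$ for a suitable $K'$.

Let $\hat{\mathcal G}$ be the closure of the resulting set. By (6) it is the graph of a Lipschitz map on $X^\downarrow\times P$. It satisfies (A) and (B), and it satisfies (7) whenever $x_k=0$.

To obtain (C), compare the states at $(x,\xi)$ and $(x',\xi)$, where $x'=(x-x_k\mathbf 1)_+$. We have $x'_k=0$ and $\|x-x'\|_B\le\sqrt h\,x_k$. Now apply (4), (6) and (7). ∎

The extension may violate (D). The next lemma restores (D) by adding coordinates, and it answers one further layer of local solves.

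**Lemma 2.** *Let a $K$-system with $M\le m$ channels satisfy (A)–(D). There is a $K^{O(1)}$-system $(P',\Phi',\mathcal G')$ with $M+1$ channels that satisfies (A)–(D) and has the following properties.*

1. *$P\subset P'$, $\mathcal G\subset\mathcal G'$, and $\Phi'\xi=(\Phi\xi,0)$ for $\xi\in P$.*
2. *For all $x\in X^\downarrow$, $q\in P$ and $g\in(0,1]$, some state of $\mathcal G'$ has first component $x$ and $\xi+gp=q$.*

*Proof.* Take $\hat{\mathcal G}$ from Lemma 1, and enlarge $K$ to cover the constants of that lemma.

**Step 1: the new states.** For $b\in\hat{\mathcal G}$ and $I\in\mathcal I$ put

$$N_I=\|(u_I,v_I)\|,\qquad \chi_I=\min_{g\in[0,1]}\big(\|u_I+gv_I\|+(g-1/K)_+\tau_I\big),\qquad\sigma_I=(1-K\chi_I/N_I)_+,$$

with $\sigma_I=0$ if $N_I=0$. Thus $(1-\sigma_I)N_I\le K\chi_I$. Let $(s_I,r_I)=\sigma_I(u_I,v_I)$. This is radial soft thresholding at level $K\chi_I$, which is $1$-Lipschitz in the vector and in the level.

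Let $\tilde\omega$ be the force of the state of $\hat{\mathcal G}$ at $(x,\xi-\Phi^+s)$, and put $a=|B(\omega-\tilde\omega)|$. The maps $s,r,a$ are $K^{O(1)}$-Lipschitz in $b$. By (D), they vanish on $\mathcal G$. Let $\rho=\operatorname{dist}(b,\mathcal G)$.

We use two small parameters $\eta=K^{-c_1}$ and $\epsilon=K^{-c_2}$, where $c_1,c_2\ge1$ are absolute constants chosen in this order. Define piecewise linear cutoffs as follows. The function $\theta_1(g)$ equals $1$ for $g\le2\eta$ and $0$ for $g\ge3\eta$. The function $\theta_2(g)$ equals $0$ for $g\le\eta$ and $1$ for $g\ge2\eta$.

For $(b,g)\in\hat{\mathcal G}\times(0,1]$ put $t=g/(g+\eta)$ and

$$\xi^\circ=\xi-\theta_1g\,\Phi^+r,\qquad w=\theta_1r-\frac{\theta_2}{g}s,\qquad u'=u-\theta_2s,\qquad v'=v-w,$$

$$N'_I=\|(u'_I,v'_I)\|,\qquad c_I=\min(N'_I,\sigma_IN_I)+\frac{\theta_2}{g}a_I,\qquad y=\Big(\epsilon w,\ \epsilon c,\ \frac{\rho(1-t)}{\sqrt{\eta K}}\Big).$$

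Let $P'$ be the orthogonal sum of $P$ and $(\mathbb R^M)^{\mathcal I}\times\mathbb R^{\mathcal I}\times\mathbb R$, and define

$$\Phi'(\xi,y_1,y_2,y_3)=(\Phi\xi+y_1/\epsilon,\ y_2/\epsilon).$$

This map has a right inverse of norm $\epsilon$. Let $\mathcal G'$ consist of all states

$$b'=\big(x,\ (\xi^\circ,gy),\ \omega,\ (p,-y),\ \tau+a\big).$$

Since $\Phi\xi^\circ+gw=u'$, their signals are $(u',gc)$ and $(v',-c)$. For $b\in\mathcal G$ we get $b'=b$, which proves claim 1.

**Step 2: property (A).** For two pairs $(b,g)$, put $D^2=\|\Delta b\|^2+(\Delta(\rho t))^2$. Call a function of $(b,g)$ *$\Lambda$-regular* if it is $\Lambda$-Lipschitz with respect to $D$ and vanishes for $b\in\mathcal G$.

Such a function has norm at most $2\Lambda\rho$. Also $\rho|\Delta t|\le|\Delta(\rho t)|+|\Delta\rho|\le2D$. Hence multiplying it by a function of $t$ that is bounded by $\Lambda'$ and $\Lambda'$-Lipschitz gives a $5\Lambda\Lambda'$-regular function.

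We have $g=\eta t/(1-t)$. For the multiplier $\theta_1g$ we may therefore take $\Lambda'=O(\eta)$. For $\theta_1$, $\theta_2$, $\theta_2/g$ and $g$ we may take $\Lambda'=O(1/\eta)$. So $\xi^\circ-\xi$ is $\eta K^{O(1)}$-regular, and $w$, $gw$, $c$, $gc$ are $(K/\eta)^{O(1)}$-regular. These exponents do not depend on $c_1,c_2$.

The last coordinate of $y$ satisfies $gy_3=\rho t\sqrt{\eta/K}$. Its contribution to $Q(\Delta b')$ is

$$-\Delta y_3\,\Delta(gy_3)=\frac1K\Delta(\rho t)\big(\Delta(\rho t)-\Delta\rho\big)\ge\frac{(\Delta(\rho t))^2-\|\Delta b\|^2}{2K}.$$

This term makes answers with different step sizes compatible. Adding (A) for $\hat{\mathcal G}$, we obtain

$$Q(\Delta b')\ge H\,\Sigma(u,\tilde u)+D^2\Big(\frac1{2K}-\eta K^{O(1)}-\epsilon^2(K/\eta)^{O(1)}\Big).$$

Choose $\eta$ and then $\epsilon$ so that the bracket is at least $1/(4K)$. Then $\|\Delta b'\|\le K^{O(1)}D$. Finally, $u'_I=(1-\theta_2\sigma_I)u_I$ and $gc\ge0$, so passing to the new signals cannot increase $\Sigma$. This proves (A).

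**Step 3: properties (B) and (C).** Applying (B) to the states with forces $\omega$ and $\tilde\omega$ gives

$$\omega(>k)\le\sum_{I\in\mathcal J_k}\|u_I\|_1,\qquad \omega(>k)\le\sum_{I\in\mathcal J_k}\big((1-\sigma_I)\|u_I\|_1+a_I\big).$$

Combine these with weights $1-\theta_2$ and $\theta_2$. Since $gc_I\ge\theta_2a_I$, property (B) follows. Property (C) follows from

$$\|a|_{\mathcal I_k}\|\le\sqrt h\,\big(\omega(>k)+\tilde\omega(>k)\big)\le2\sqrt h\,Kx_k.$$

**Step 4: property (D).** Fix $I$ and drop it from the notation. Write $\lesssim$ for an inequality up to a factor $K^{O(1)}$. For $\tilde g\in[0,1]$ put

$$E=\|u'+\tilde gv'\|+|g-\tilde g|\,c+(\tilde g-\eta/2)_+(\tau+a).$$

It suffices to prove $N'+c\lesssim E$. We use three facts.

*(i)* By definition, $\|u'-u\|+\|v'-v\|\le3\sigma N/\eta$. In particular $N'\lesssim N$.

*(ii)* Put $R=\|u'+gv'\|+(g-1/K)_+\tau$. Then $N'\lesssim R$.

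To see this, note that $u'+gv'=u+g(1-\theta_1\sigma)v$. Hence $\chi\le R$, and so $(1-\sigma)N\le KR$.

- If $g\le2\eta$, then $\theta_1=1$. Thus $\|u'\|\le\|u\|\le R+(1-\sigma)N$ and $\|v'\|\le(1-\sigma)N+\|u\|/\eta$.
- If $g\ge2\eta$, then $\theta_2=1$. Thus $\|u'\|\le(1-\sigma)N$ and $\|v'\|\le(R+\|u'\|)/g$.

*(iii)* If $g\ge\eta$, then $\min(c,\tau+a)\le4E/\eta$. Indeed, either $\tilde g\ge3\eta/4$ or $|g-\tilde g|\ge\eta/4$.

Suppose first that $\sigma\le\eta/(12K)$. Then $\chi\ge N/(2K)$. By (i) and $\eta\le1/K$,

$$E\ge\chi-3\sigma N/\eta\ge N/(4K),$$

so $N'\lesssim E$.

Suppose next that $\sigma>\eta/(12K)$. By (i), $N'\lesssim\min(N',\sigma N)\le c$. Consequently

$$\|u'+gv'\|\le\|u'+\tilde gv'\|+|g-\tilde g|N'\lesssim E.$$

If $g<\eta$, the term with $\tau$ in $R$ vanishes, and (ii) gives $N'\lesssim E$. If $g\ge\eta$, then (iii) gives either $c\lesssim E$ or $\tau\lesssim E$. In the first case $N'\lesssim c\lesssim E$. In the second, (ii) again gives $N'\lesssim E$.

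It remains to bound $c$. If $g<\eta$, then $c\le N'$. Otherwise $c\le N'+a/\eta$, and (iii) gives $c\lesssim E$.

**Step 5: claim 2.** For the state $b'$ built from $(b,g)$,

$$(\xi^\circ,gy)+g(p,-y)=(\xi+gp-\theta_1g\Phi^+r,\ 0).$$

Fix $x$ and $g$. By (A), $p$ is a monotone Lipschitz function of $\xi$. The term $\theta_1g\Phi^+r$ has Lipschitz constant $\eta K^{O(1)}$, which is at most $\frac12$ for large $c_1$. So the first component is a continuous, strongly monotone function of $\xi$, and it maps onto $P$. ∎

**The operators.** Apply Lemma 2 $m$ times to obtain $\mathcal G_0\subset\dots\subset\mathcal G_m$ and $P_0\subset\dots\subset P_m=P$. Then apply Lemma 1 to obtain $\hat{\mathcal G}\supset\mathcal G_m$. From now on $K$ and $\Phi$ refer to this final system. For an absolute constant $C_1$,

$$K\le h^{C_1^m},\qquad \dim P=O(m^2T).$$

Put $k_0=3T/4$ and $\beta=e_0+\dots+e_{k_0-1}$. Let $A$ be the set-valued operator on $X\times P$ whose graph consists of the pairs $(x,p)\mapsto(f,\xi)$ with

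$$f=Ux-\hat\omega+T^{-2}\langle\mathbf 1,x\rangle\mathbf 1+\nu-\beta.\tag{8}$$

Here $(x,\xi,\omega,p,\tau)$ ranges over $\hat{\mathcal G}$, and $\nu$ ranges over the normal cone of $X^\downarrow$ at $x$.

By (A) and Lemma 1, the partial inverse $(x,\xi)\mapsto(f,p)$ is a continuous monotone map on a closed convex set, plus the normal cone of that set. Such a sum is maximal monotone [23]. Exchanging $p$ and $\xi$ preserves the monotonicity pairing, so $A$ is maximal monotone too.

By Minty's theorem [19], $A_1=(A^{-1}+\mathrm{Id})^{-1}$ is everywhere defined and $1$-cocoercive. Put

$$G=A_1+T^{-1}\mathrm{Id},\qquad \mathcal R(x,p)=(x,-p).$$

Let $F_i=G$ for odd $i$ and $F_i=\mathcal RG\mathcal R$ for even $i$. Each $F_i$ is $(1+1/T)$-cocoercive and $(1/T)$-strongly monotone.

Define the subspaces

$$W_k^j=X_k\times\{q\in P_j:(\Phi q)_I=0\text{ for all }I\in\mathcal I_k\}.$$

Put $l=\lceil4K^2\rceil$ and $L=l\lceil\log_2(2KT^2)\rceil+1$, so that $L=K^{O(1)}$.

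**Lemma 3.** *Let $1\le j\le m$, $k\ge k_0$ and $k+L<T$. If $\gamma\ge0$ and $z+\gamma G(z)\in W_k^{j-1}$, then $z$ and $G(z)$ lie in $W_{k+L}^j$.*

*Proof.* Write $A_1(z)=(f,\xi)$ and $z=(x,p)+(f,\xi)$, so that $(f,\xi)\in A(x,p)$. The hypothesis becomes

$$(f+gx,\ \xi+gp)\in W_k^{j-1},\qquad g=\frac{1+\gamma/T}{1+\gamma/T+\gamma}\in(0,1].$$

By Lemma 2, $\mathcal G_j$ contains a state with the same $x$ and the same $\xi+gp$. The difference of the two states has $Q=-g\|\Delta p\|^2\le0$, so they coincide by (A). Our state therefore lies in $\mathcal G_j$ and satisfies (D).

For $k\le i<T$, let $x^\perp$ be the part of $x$ on the coordinates above $i$. We have $\langle Ux,x^\perp\rangle=\langle Ux^\perp,x^\perp\rangle\ge0$. Since $x-x^\perp\in X^\downarrow$, we also have $\langle\nu,x^\perp\rangle\ge0$. Thus $\langle f+gx,x^\perp\rangle=0$ and (8) give

$$g\|x^\perp\|^2+T^{-2}x_0x_{i+1}\le\omega(>i)\,x_{i+1}.\tag{9}$$

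*Long steps, $g\le1/K$.* By (D), $u$ vanishes on $\mathcal I_k$. By (B), $\omega(>k)=0$. Then (9) gives $x_{k+1}=0$.

*Short steps, $g>1/K$.* By (C) and (9), $g\,l\,x_{i+l}^2\le Kx_i^2$, so $x_{i+l}\le x_i/2$. At $i=k+L-1$ we obtain $Kx_i\le x_0/(2T^2)$. Now (C) and (9) force $x_0x_{i+1}=0$.

In both cases $x_{k+L}=0$, so $x,f\in X_{k+L}$. By (C), $\tau$ vanishes on $\mathcal I_{k+L}$. By (D), so do $u$ and $v$. Hence $(x,p)$ and $(f,\xi)$ lie in $W^j_{k+L}$, and so do their linear combinations $z$ and $G(z)$. ∎

**Lemma 4.** *Let $n$ be even. Then $F(0)\ne0$. If $k\ge k_0$, $k+L<T$ and $z\in X_k\times\{0\}$, then $\|F(z)\|^2\ge\frac34\|F(0)\|^2$.*

*Proof.* Write $z=(x+f,p+\xi)$ as in Lemma 3. By mirror symmetry, $F(z)=(f+(x+f)/T,\ 0)$.

Since $p+\xi=0$, the uniqueness argument of Lemma 3 shows that the state lies in $\mathcal G_0$. So $\omega=4h\lambda(x)$. The same proof gives $x_{k+L}=0$, and hence $\langle\hat\omega,\mathbf 1\rangle=4hx_0$. Using (5), (8) and $\langle\nu,\mathbf 1\rangle\le0$, we get

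$$\langle f,\mathbf 1\rangle\le(3h-4h+1)x_0-3T/4.$$

Therefore

$$\langle f+(x+f)/T,\ \mathbf 1\rangle\le(2-h)x_0-3T/4\le-3T/4,$$

and $\|F(z)\|^2\ge9T/16$.

On the other hand, $(-\beta,0)\in A(0)$. Monotonicity gives $\|F(0)\|^2\le\|A_1(0)\|^2\le\|\beta\|^2=3T/4$.

Finally, $F(0)=0$ would give $x=f=0$ and $\nu=\beta$, which contradicts $\langle\nu,\mathbf 1\rangle\le0$. ∎

We can now combine the lemmas.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n$ be even, $m\ge1$, $\alpha\ge0$ and $\kappa=\ell/\mu\ge5$. In dimension $d=O(m^2\kappa)$ there are $\ell$-cocoercive, $\mu$-strongly monotone operators $F_1,\dots,F_n$ and a compressor satisfying Assumption 3 such that every method satisfying Assumption 4 whose output achieves (3) has*

$$\mathbb E\Big[R_{\rm full}+\frac{R_{\rm comp}}{1+\alpha/n}\Big]\ge\frac{\kappa}{(\log_2\kappa)^{C^m}}.\tag{10}$$

*Proof.* Let $T$ be the largest power of two with $T+1\le\kappa$. Then $T\ge\max(4,\kappa/3)$. Multiply the operators above by $\mu T$. They become $\mu$-strongly monotone and $\ell$-cocoercive. This scaling changes neither the spaces $S^j(V)$ nor ratios of residuals.

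Let $\mathcal C(x,p)=(\zeta x,p)$, where $\zeta=1+\alpha$ with probability $1/(1+\alpha)$ and $\zeta=0$ otherwise. This compressor satisfies Assumption 3.

Call a round *effective* if it is full or if some device has $\zeta\ne0$. Given the past, a compressed round is effective with probability at most

$$\min\Big(1,\frac n{1+\alpha}\Big)\le\frac2{1+\alpha/n}.$$

Suppose that $V\subset X\times\{0\}$. By induction on $j$, every tuple in $S^j(V)$ has the form $(y,\mathcal Ry,y,\mathcal Ry,\dots)$. The $P$-parts cancel in the average, so $V$ stays in $X\times\{0\}$. A round that is not effective adds the zero vector.

Suppose moreover that $V\subset X_k\times\{0\}$, with $k\ge k_0$ and $k+mL<T$. Then $m$ applications of Lemma 3 give $y\in W^m_{k+mL}$. So an effective round increases $k$ by at most $mL$.

Let $Z$ be the number of effective rounds. If $1\le Z<T/(8mL)$, then $k_0+ZmL+L<T$, and Lemma 4 gives $\|F(\hat z)\|^2\ge\frac34\|F(0)\|^2$. The same holds for $Z=0$, when $\hat z=0$.

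Hence (3) requires $\Pr[Z\ge T/(8mL)]\ge\frac13$. The left side of (10) is then at least

$$\tfrac12\,\mathbb EZ\ge\frac T{48mL}.$$

It remains to use $T\ge\kappa/3$, $L=K^{O(1)}$, $K\le h^{C_1^m}$ and $h\le(\log_2\kappa)^2$. ∎

**Corollary 1.** *Let $n$ be even. Consider the least cost, measured as in (10), at which an averaging span method of depth $m$ achieves (3), in the worst case over operators and compressors satisfying Assumptions 1–3. For every fixed $m$ this cost is $\tilde\Theta(\kappa)$, and MARINA attains it up to logarithms. For a small absolute $c>0$ and all $1\le m\le c\log\log\kappa$, the cost is still $\kappa^{1-o(1)}$.*

*Proof.* By the guarantee quoted in Section 4, MARINA costs at most $1+30\kappa$. Theorem 1 gives the lower bound. Its denominator is $\kappa^{o(1)}$ when $C^m\le\sqrt{\log\kappa}$. ∎

**Remark 1 (some bound on the depth is necessary).** ProxSkip-VIP is an averaging span method whose depth grows with the number of iterations. When each $F_i$ is cocoercive and strongly monotone, it reduces its Lyapunov function by a factor $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ expected rounds [4, Theorem 4.2]. Start its control variates at $F_i(0)-F(0)$ and take $\varepsilon=\kappa^{-O(1)}$. This achieves (3) on our instance in $O(\sqrt\kappa\log\kappa)$ full rounds.

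**Remark 2 (affine and gradient instances do not suffice).** For gradients, the accelerated method has depth one and needs $O(\sqrt\kappa\log\kappa)$ rounds.

For affine operators $F_i(z)=M_iz-a_i$, the space $S^1(V)$ contains the tuples $((\mathrm{Id}+\gamma M_i)^{-1}(q+\gamma a_i))_i$ for all $q\in V$ and $\gamma\ge0$. It therefore contains their Taylor coefficients at $\gamma=0$, and so all tuples $(M_i^jq)_i$ and $(M_i^ja_i)_i$. By the Cayley–Hamilton theorem, the span of these tuples is closed under local solves. Hence $S^m(V)=S^1(V)$ for every $m$, and ProxSkip-VIP has depth one on affine problems.

**Remark 3 (scope).** Theorem 1 concerns one halving of the squared residual, which is the task of [3, Theorem 1]. It counts rounds for a worst-case compressor and is not a bound on bits. It does not cover servers that see individual messages, or devices that reuse their own compressed messages. It is vacuous when $m$ is much larger than $\log\log\kappa$, which includes long runs of dependent local gradient steps. We do not claim that the dependence on $m$ is sharp.
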